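# Cusps and Large-Scale Distances on Shape Spaces with $BV^2$ and Sobolev Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $BV^2$ Finsler metric of Nardi, Peyré and Vialard is defined on a space of closed planar curves that may have cusps. We ask what the cusps do to the geodesic distance. They make the space connected, and the distance between the $j$-fold and the $k$-fold circles of unit length is comparable to $\sqrt{|j-k|}$, with absolute constants. This is a case of a general law relating large distances to the integral of the square root of the difference of curvatures. Cusps also give shortcuts between smooth curves. We construct simple smooth curves at distance of order $\log k$ from the circle, although every cusp-free path from the circle to them has length at least $2\pi k$. This exponential order is optimal. For the $H^2$-metric, the same method shows that the least cost of creating curvature of order $k$ along a curve of bounded length is of order $k^{1/4}$.

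## 1. Introduction

This paper concerns the size of the geodesic distance on the space $\mathcal B$ of $BV^2$-immersed curves introduced in [13]. That work first considers curves without cusps, and then adopts the larger class $\mathcal B$, in which the tangent may reverse at a point. Its main theorem provides a geodesic between two curves at finite distance.

The enlargement may seem a technical convenience, but it allows the turning number to change along a path. One can therefore ask how far the circle is from the circle traversed $k$ times. One can also ask whether short paths use cusps when topology does not force them to.

We answer both questions. The main observation is that an action of $SL_2(\mathbb R)$ provides deformations whose second-order cost does not depend on the curvature of the curve being deformed. We use them to stretch a curve, folding it as it grows. We then bend it slightly and contract it again, which amplifies the bending.

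### 1.1 Previous Works

**Estimates of the geodesic distance.** The closest works are [13] and [5]. In [13], Gronwall's inequality controls the $BV^2$-norm along a path, which gives lower bounds on the distance that are logarithmic in the total curvature. In [5], curvature is shown to be Lipschitz on the balls of Sobolev metrics, with constants depending on the ball. See also [3, 4, 11]. These estimates serve to prove non-degeneracy and completeness. To our knowledge, the true growth of the distance with curvature was not known for the $BV^2$ or the $H^2$ metric.

**Smooth and non-smooth paths.** Smooth immersions are classified up to regular homotopy by their turning number [15], and total curvature along such homotopies is studied in [7]. For Sobolev metrics of order at least two, admitting non-smooth paths does not change the distance between smooth curves [4, Theorem 4.5]. We show that this fails for the $BV^2$-metric.

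**Borrowed tools.** The complex square root of the velocity is standard for first-order metrics [16]. The Möbius motion of a direction that appears below is known from the Prytz planimeter [8]. Conjugating a shear by a diagonal matrix is the classical source of exponential distortion in linear groups [10]; see [1] for the large-scale geometry of Banach–Lie groups. Zigzags were used to shorten paths of curves in [12]. We also use products of positive definite matrices [2], the factorization of a rotation into three shears [14], the averaging argument for $BV$ liftings [6], and the Hobby–Rice theorem [9].

### 1.2 Contributions

Section 2 treats $BV^2$-curves. Proposition 2.5 shows that all distances are finite, so the finiteness hypothesis in [13] always holds. Our main result is Theorem 2.9, a lower and an upper bound for the distance between any two unit speed curves. Corollary 2.10 shows that the bounds match for multiply covered circles and in the limit of large curvature differences. Theorem 2.11 establishes the exponential gap between paths with and without cusps.

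Section 3 treats the $H^2$-metric. Theorem 3.1 gives a lower bound with exponent $1/4$ and shows that this exponent is optimal.

None of the proofs uses the existence of geodesics.

## 2. Distances in the Space of $BV^2$-Curves

We identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb S^1$ with $\mathbb R/\mathbb Z$. Functions of bounded variation are taken right-continuous. For such a function, $Df$ is the distributional derivative and $f'$ is the density of its absolutely continuous part. A dot denotes a time derivative. The letter $C$ denotes absolute constants.

### 2.1 Curves, Cusps and Paths

**Definition 2.1 (curves and distance [13]).** The space $\mathcal B$ consists of the curves $\gamma\in W^{1,1}(\mathbb S^1,\mathbb C)$ with $\gamma'\in BV$ and $\inf|\gamma'|>0$. The norm of $v\in BV^2$ at $\gamma$ is
$$\|v\|_\gamma=\int|v|\,|\gamma'|\,ds+\int|v'|\,ds+\Big|D\frac{v'}{|\gamma'|}\Big|(\mathbb S^1).$$
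A path is a map $\Gamma\in H^1([0,1],BV^2)$ with values in $\mathcal B$. Its length is $\ell(\Gamma)=\int_0^1\|\dot\Gamma\|_{\Gamma(t)}\,dt$. The distance $d$ is the infimum of the lengths of paths. For smooth endpoints, $d_\infty$ is the infimum over piecewise smooth paths of smooth immersions.

We write $\operatorname{len}(\gamma)$ for the length of a curve, and set
$$\tau_\gamma=\frac{\gamma'}{|\gamma'|},\qquad K(\gamma)=|D\tau_\gamma|(\mathbb S^1),\qquad q_\gamma=\operatorname{Im}(\bar\tau_\gamma\gamma'').$$
For a smooth curve with curvature $\kappa$, $K$ is the total absolute curvature and $q_\gamma=\kappa|\gamma'|^2$.

Let $\mathcal B_1$ be the set of $\gamma\in\mathcal B$ with $|\gamma'|=1$ and $\gamma(0)=0$. It contains the $k$-fold circles
$$c_k(s)=\frac{e^{2\pi iks}-1}{2\pi ik},\qquad k\in\mathbb Z\setminus\{0\}.$$
Paths between curves of $\mathcal B_1$ are allowed to leave $\mathcal B_1$.

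**Definition 2.2 (cusps and relative angles).** A curve has a cusp at $s$ if $\tau_\gamma(s^+)=-\tau_\gamma(s^-)$. For a path, $N(\Gamma)\in[0,\infty]$ is the number of pairs $(t,s)$ such that $\Gamma(t)$ has a cusp at $s$. A relative angle of $\gamma_0,\gamma_1\in\mathcal B$ is a real function $\phi\in BV(0,1)$ with $\tau_{\gamma_1}=e^{i\phi}\tau_{\gamma_0}$.

Every $z\in BV$ with $\inf|z|>0$ has a logarithm in $BV$. Indeed, $[0,1)$ splits into finitely many intervals on which $z/|z|$ has oscillation less than $1$. Hence relative angles and $BV$ square roots exist. For curves in $\mathcal B_1$, the function $\phi'=q_{\gamma_1}-q_{\gamma_0}$ is the difference of the curvatures.

### 2.2 Lower Bounds on the Length of a Path

Along a path we use the notation
$$z=\Gamma',\qquad \tau=\frac z{|z|},\qquad q=q_{\Gamma(t)},\qquad w=\frac{\dot z}{|z|},\qquad \omega(t)=|Dw(t)|(\mathbb S^1).$$
For smooth curves, the next lemma follows from standard formulas; see [5, Section 2] and [11].

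**Lemma 2.3.** *Along every path,*
$$\|w\|_\infty\le\frac\omega2,\qquad \dot\tau=i\tau\operatorname{Im}(\bar\tau w),\qquad \dot q=|z|\operatorname{Im}(\bar\tau w').$$

*Proof.* By compactness of $[0,1]$, $|z|$ is bounded below. Evaluation at $s^\pm$ is bounded on $BV$, so $t\mapsto z(t,s^\pm)$ is absolutely continuous for every $s$. The map $f\mapsto f'$ is bounded from $BV$ to $L^1$. By Fubini's theorem, $z'$ therefore has a representative that is absolutely continuous in $t$ for almost every $s$, with $\dot z'=|z|'w+|z|w'$.

Two values of $w(t)$ differ by at most $\omega/2$, because two points of the circle are joined by two arcs. Since $\int w|z|\,ds=0$, the first inequality follows. The formula for $\dot\tau$ follows from $\dot z=|z|w$. Finally, using $\operatorname{Re}(\bar\tau z')=|z|'$,
$$\dot q=\operatorname{Im}(\dot{\bar\tau}z')+\operatorname{Im}(\bar\tau\dot z')=-|z|'\operatorname{Im}(\bar\tau w)+|z|'\operatorname{Im}(\bar\tau w)+|z|\operatorname{Im}(\bar\tau w').\qquad\square$$

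**Proposition 2.4 (lower bounds).** *Let $\Gamma$ be a path of length $\ell$ from $\gamma_0$ to $\gamma_1$. Then*
$$2\sqrt2\int\sqrt{|q_{\gamma_1}-q_{\gamma_0}|}\,ds\le\ell+\operatorname{len}(\gamma_0)+\operatorname{len}(\gamma_1),\tag{1}$$
$$2+K(\gamma_1)\le\big(2+K(\gamma_0)\big)e^{\ell/2}.\tag{2}$$
*If $\tau_{\gamma_0},\tau_{\gamma_1}$ are continuous and $\phi$ is a continuous relative angle, then*
$$\sup\phi-\inf\phi\le\ell+2\pi N(\Gamma).\tag{3}$$

*Proof.* Set $M(s)=\max_t|z(t,s)|$ and $m(s)=\int_0^1|w'|\,dt$. Lemma 2.3 gives $|q_{\gamma_1}-q_{\gamma_0}|\le Mm$. Moreover
$$2M\le|\gamma_0'|+|\gamma_1'|+\int_0^1|\dot z|\,dt,\qquad \int m\,ds\le\int_0^1\omega\,dt.$$
Integrating the inequality $2\sqrt{2Mm}\le2M+m$ proves (1).

For (2), fix cyclically ordered points $s_n$ and put $S(t)=\sum_n|\tau(t,s_{n+1})-\tau(t,s_n)|$. The vector $\dot\tau$ is the orthogonal projection of $w$ on $\tau^\perp$. The projections associated with unit vectors $\tau,\tilde\tau$ differ in norm by at most $|\tau-\tilde\tau|$. Hence $\dot S\le\omega+\omega S/2$, and $2+S(1)\le(2+K(\gamma_0))e^{\ell/2}$. We conclude by taking the supremum over the points $s_n$.

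For (3), let $\alpha(t,s)=\int_0^t\operatorname{Im}(\bar\tau w)\,dt'$. Then $\tau=e^{i\alpha}\tau_{\gamma_0}$ and $|\alpha|\le\ell/2$. By dominated convergence, $\alpha$ has one-sided limits in $s$, and they are continuous in $t$. The function $\alpha(1,\cdot)-\phi$ takes values in $2\pi\mathbb Z$, so it is a step function.

Suppose that it jumps by $2\pi n$ at $s$. Then $\alpha(t,s^+)-\alpha(t,s^-)$ goes continuously from $0$ to $2\pi n$. It meets at least $|n|$ odd multiples of $\pi$, and each gives a cusp. The step function thus has total variation at most $2\pi N(\Gamma)$, which proves (3). $\square$

### 2.3 Connectedness

The following is a variant of Whitney's argument [15].

**Proposition 2.5 (finiteness of the distance).** *Any two curves of $\mathcal B$ are at finite distance. If $\gamma_0,\gamma_1\in\mathcal B_1$ are smooth and have the same turning number, then*
$$d_\infty(\gamma_0,\gamma_1)\le C\big(1+K(\gamma_0)+K(\gamma_1)\big)^3.\tag{4}$$

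*Proof.* Let $u_0,u_1$ be $BV$ logarithms of $\gamma_0',\gamma_1'$, and put $\zeta_t=\exp((1-t)u_0+tu_1)$. Let $m$ be the least integer exceeding the sum of the variations of $\operatorname{Im}u_0$ and $\operatorname{Im}u_1$ on $(0,1)$. On some open interval $I$ of length $1/m$, this sum is at most $1$. Fix $s_0\in I$ and set $e_t=\zeta_t(s_0)/|\zeta_t(s_0)|$. Then $\operatorname{Re}(\bar e_t\zeta_t)\ge|\zeta_t|/2$ on $I$.

Choose smooth real functions $\chi\ge0$ and $\beta$, supported in $I$, with $\int\chi=1$, $\int\beta=0$, and $\beta\ge(\chi+2)\sup|\zeta|$ on the support of $\chi$. The function
$$z_t=\zeta_t+ie_t\beta-\chi\int\zeta_t\,ds$$
has mean zero. Its modulus is at least $\sup|\zeta|$ on the support of $\chi$, and at least $|\zeta_t|/2$ elsewhere. For $j=0,1$, the segment from $\zeta_j$ to $z_j=\zeta_j+ie_j\beta$ also consists of functions with mean zero and modulus at least $|\zeta_j|/2$. Integrating in $s$ and adding a translation gives a path of finite length.

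In the smooth case, take $u_0,u_1$ smooth with $|u_1(0)-u_0(0)|\le\pi$. Then $\zeta_t$ is smooth and periodic, and $m\le1+K(\gamma_0)+K(\gamma_1)$. By rescaling fixed profiles, we can arrange that $\|\chi\|_{BV}+\|\beta\|_{BV}\le Cm$. Along the whole path we then have $|z|\ge1/2$, $\|z\|_{BV}\le Cm$ and $\|\dot z\|_{BV}\le Cm^2$. Since $BV$ is a Banach algebra, the length is at most $Cm^3$. $\square$

### 2.4 Stretching and Folding

We let $SL_2(\mathbb R)$ act real-linearly on $\psi=x+iy$, which we regard as a square root of $z$. A piecewise smooth path $h$ in $SL_2(\mathbb R)$ is called *horizontal* if $\dot hh^{-1}$ is symmetric. Symmetric traceless matrices are exactly the antilinear maps of $\mathbb C$, so we can write $\dot hh^{-1}\psi=\frac12w_h\bar\psi$ with $w_h(t)\in\mathbb C$. For every $\psi\ne0$,
$$z=\pm(h\psi)^2\quad\Longrightarrow\quad\frac{\dot z}{|z|}=\pm w_h.\tag{5}$$
The right-hand side does not depend on $\psi$. This is why the curvature of the curve will not enter our estimates.

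Let $R_\beta$ be the rotation by $\beta$, and set
$$\Lambda=\begin{pmatrix}\sqrt2&0\\0&1/\sqrt2\end{pmatrix},\qquad L(b)=\begin{pmatrix}1&0\\b&1\end{pmatrix},\qquad U(b)=L(b)^T.$$
Direct multiplication gives
$$\Lambda L(b)=L(b/2)\Lambda,\qquad R_\beta=U(-\tan\tfrac\beta2)\,L(\sin\beta)\,U(-\tan\tfrac\beta2).\tag{6}$$

**Lemma 2.6.** *There are horizontal paths $H(\cdot,b)$ from the identity to $L(b)$, smooth in $(t,b)$ on each third of the time interval. There is also a horizontal path $\rho$ from the identity to $R_{\pi/2}$.*

*Proof.* With $S=L(2b)$, the first identity in (6) gives
$$L(b)=S\Lambda S^{-1}\Lambda^{-1}=(S\Lambda S^T)\,(SS^T)^{-1}\,\Lambda^{-1}.$$
The three factors on the right are symmetric positive definite, have determinant $1$, and depend smoothly on $b$. For such a matrix $P$ and any $g\in SL_2(\mathbb R)$, the path $t\mapsto P^tg$ is horizontal. Concatenating three such paths defines $H$. By transposition and (6), $R_{\pi/2}$ is also a product of such matrices, which gives $\rho$. $\square$

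For the moment we do not require curves to be closed.

**Definition 2.7 (moves).** A move of size $n\ge1$ is a continuous, piecewise $C^1$ map $z:[0,1]\to BV(\mathbb S^1,\mathbb C)$ with $\inf|z|>0$ such that, at all times and with $w=\dot z/|z|$,
$$\|w\|_\infty\le A,\qquad\|z\|_{L^1}+|Dw|(\mathbb S^1)\le An,\tag{7}$$
$$\Big|\int_0^1z\,ds\Big|+\sup_{0\le r\le1}\Big|\int_0^r\dot z\,ds\Big|\le A.\tag{8}$$
Here $A$ is an absolute constant, chosen large enough for the next lemma.

The time reversal of a move and the negative of a move are moves of the same size. We put
$$\Phi(\delta,V)=\sqrt{\delta V}+\log(2+V).$$
From now on intervals are half-open, and the variation on an interval means the variation on its interior.

**Lemma 2.8 (cost of a shear).** *Let $I\subset[0,1)$ be an interval of length $\delta$. Let $a:I\to[-1,1]$ have variation at most $V$, and extend it by zero. Let $\psi\in BV$ satisfy $\inf|\psi|>0$ and $|\psi|\le64$. Then $\psi^2$ and $(L(a)\psi)^2$ are joined by finitely many moves, stationary outside $I$, of total size at most $C\Phi(\delta,V)$.*

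*Proof.*

*Step 1: Folded states.* Let $x=\operatorname{Re}\psi$ and $d\nu=x^2ds$. For $j\ge0$, let $n_j$ be the least element of $\{1,2,4,\dots\}$ with $n_j\ge2^j\delta$. Then $n_0=1$, $n_{j+1}\in\{n_j,2n_j\}$ and $n_j\le1+2^{j+1}\delta$.

By successive bisection, choose nested partitions $\mathcal Q_j$ of $I$ into $n_j$ intervals of equal $\nu$-measure, called cells. Every $Q\in\mathcal Q_j$ satisfies
$$2^j\nu(Q)\le C.\tag{9}$$
Let $\sigma_j$ equal $+1,-1,+1,\dots$ on the consecutive cells of $\mathcal Q_j$. For each of the two functions $b=0$ and $b=a$, define
$$Z_j^b=\sigma_j\big(\Lambda^jL(b)\psi\big)^2\ \text{ on }I,\qquad Z_j^b=\psi^2\ \text{ outside }I.$$
For an integer $J$ to be chosen, we follow the chain
$$\psi^2=Z_0^0\to\dots\to Z_J^0\to Z_J^a\to\dots\to Z_0^a=(L(a)\psi)^2.$$

*Step 2: The moves.* On $I$, each move has the form
$$z(t,s)=\sigma_j(s)\big(h(t,s)\Lambda^jL(b(s))\psi(s)\big)^2$$
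or is the time reversal of such a map. There are three choices of $h$.

- *Stretch:* $h=\Lambda^t$.
- *Fold*, performed after the stretch when $n_{j+1}=2n_j$: $h=\rho(t)\Lambda$ where $\sigma_{j+1}\ne\sigma_j$, and $h=\Lambda$ elsewhere.
- *Shear*, for $j=J$ and $b=0$: $h=H(t,2^{-J}a(s))$.

Since $(R_{\pi/2}\psi)^2=-\psi^2$, stretching and folding take $Z_j^b$ to $Z_{j+1}^b$. By (6), the shear takes $Z_J^0$ to $Z_J^a$.

By (5), $w=\sigma_jw_h$ on $I$, and $w=0$ elsewhere. Thus $w$ is bounded. In a stretch or a fold it is a step function with at most $Cn_j$ jumps. In the shear, $|Dw|(\mathbb S^1)\le C(n_J+2^{-J}V)$. In all cases $\|z\|_{L^1}\le C(1+2^j\delta)\le Cn_j$. So (7) holds with size $n_j$ for a stretch or a fold, and with size $n_J+2^{-J}V$ for the shear.

*Step 3: Cancellation.* We now verify (8). Put $h_0=h$ for a stretch or a fold, and $h_0=H(t,0)$ for the shear. Then $h-h_0$ and its time derivative are $O(2^{-j})$. With $\mathbf e=(1,0)$, we also have
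$$\Lambda^jL(b)\psi=2^{j/2}x\,\mathbf e+O(2^{-j/2}).$$
Setting $F=(h_0\mathbf e)^2$, we obtain, uniformly on $I$,
$$z=2^jx^2\sigma_jF+O(1),\qquad\dot z=2^jx^2\sigma_j\dot F+O(1).$$

The integral $\int_QF\,d\nu$ is the same for all cells $Q\in\mathcal Q_j$. For a stretch or the shear, this holds because $F$ does not depend on $s$. For a fold, it holds because $\sigma_{j+1}\ne\sigma_j$ on exactly one of the two halves of each cell. The same is true of $\dot F$.

The integrals of the leading terms therefore cancel over consecutive pairs of cells. In an integral over an initial segment of $I$, at most two cells remain. Their contribution is bounded by (9), which proves (8).

*Step 4: Choice of $J$.* The total size is at most $C(1+J+2^J\delta+2^{-J}V)$. Take the least $J\ge0$ with $2^J\ge\min(V,\sqrt{V/\delta})$. Then
$$J\le C\log(2+V),\qquad2^J\delta\le1+2\sqrt{\delta V},\qquad2^{-J}V\le\max(1,\sqrt{\delta V}).\qquad\square$$

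### 2.5 The Square Root Law

**Theorem 2.9 (square root law).** *Let $\gamma_0,\gamma_1\in\mathcal B_1$ have relative angle $\phi$. Let $\mathcal P$ be any finite partition of $[0,1)$ into intervals, and let $V_I$ be the variation of $\phi$ on $I$. Then*
$$2\sqrt2\int_0^1\sqrt{|\phi'|}\,ds-2\ \le\ d(\gamma_0,\gamma_1)\ \le\ C\sum_{I\in\mathcal P}\Big(\sqrt{|I|\,V_I}+\log(2+V_I)\Big).$$
*In particular, $d(\gamma_0,\gamma_1)\le C\big(1+\sqrt{|D\phi|(0,1)}\big)$.*

*Proof.* The lower bound is (1). We prove the upper bound.

*Step 1: Rotating the tangent on one interval.* Let $z\in BV$ with $|z|=1$, and let $I$ be an interval. We join $z$ to $ze^{i\phi\mathbf 1_I}$ by moves that are stationary outside $I$ and have total size at most $C\Phi(|I|,V_I)$.

For $c\in(0,2\pi)$, put $g_c=\lceil(\phi-c)/2\pi\rceil$. By the coarea formula, the integral in $c$ of the variation of $g_c$ on $I$ is at most $V_I$. Hence, for some $c$, the function $\tilde\phi=\phi-2\pi g_c$ has variation at most $2V_I$ on $I$. It also satisfies $|\tilde\phi|\le2\pi$ and $e^{i\tilde\phi}=e^{i\phi}$.

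Let $\psi$ be a $BV$ square root of $z$, and let $\beta=\frac14\tilde\phi\,\mathbf 1_I$. Then $(R_\beta^2\psi)^2=ze^{i\phi\mathbf 1_I}$. Since $|\beta|\le\pi/2$, (6) writes $R_\beta^2$ as a product of six shears. Their coefficients are bounded by $1$ and have variation at most $V_I$ on $I$. Each shear at most doubles $|\psi|$.

Lemma 2.8 applies to the lower shears. It also applies to the upper shears, because
$$\psi^2=-(-i\psi)^2,\qquad (U(a)\psi)^2=-\big(L(-a)(-i\psi)\big)^2.$$

*Step 2: Four balanced sets.* The Hobby–Rice theorem [9] states that, for real $f_1,\dots,f_m\in L^1(0,1)$, there is a step function $\sigma$ with values $\pm1$ and at most $m$ jumps such that $\int\sigma f_n=0$ for all $n$.

Apply it to the five real components of $(1,\gamma_0',\gamma_1')$. Then apply it to their ten restrictions to the sets $\{\sigma=1\}$ and $\{\sigma=-1\}$. We obtain a partition of $[0,1)$ into sets $E_1,\dots,E_4$, made of at most $16$ intervals in total, with
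$$|E_n|=\tfrac14,\qquad\int_{E_n}\gamma_0'\,ds=\int_{E_n}\gamma_1'\,ds=0.\tag{10}$$
Refine $\mathcal P$ by these intervals. This multiplies $\sum_I\Phi(|I|,V_I)$ by at most $16$.

Using Step 1, change $\gamma_0'$ into $\gamma_1'$ one interval at a time. Treat first the intervals in $E_1$, then those in $E_2$, $E_3$ and $E_4$. By (10), the mean $p=\int z\,ds$ vanishes at the beginning and the end of each of these four phases.

*Step 3: Closing the curves.* During one phase, select two of the other three sets and call them $G_1,G_2$. On each of them, $z=\psi^2$ is stationary, has modulus $1$, and has integral zero. Let $\epsilon_1=1$ and $\epsilon_2=i$, and define real functions $r_1(t),r_2(t)$ by
$$\sinh r_1+i\sinh r_2=-4p(t).$$
Set $\hat z=z$ outside $G_1\cup G_2$. On $G_m$, set
$$\hat z=\big(\cosh\tfrac{r_m}2\,\psi+\epsilon_m\sinh\tfrac{r_m}2\,\bar\psi\big)^2=\cosh^2\tfrac{r_m}2\,z+\epsilon_m\sinh r_m+\epsilon_m^2\sinh^2\tfrac{r_m}2\,\bar z.$$
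Then $\int_{G_m}\hat z\,ds=\frac14\epsilon_m\sinh r_m$, so $\int\hat z\,ds=0$. On $G_m$ we have
$$e^{-|r_m|}\le|\hat z|\le e^{|r_m|},\qquad \frac{\dot{\hat z}}{|\hat z|}=\epsilon_m\dot r_m,$$
and (8) gives $|r_m|+|\dot r_m|\le C$.

Since $\hat z=z$ whenever $p=0$, the four modified phases fit together. Thus $\Gamma(t,s)=\int_0^s\hat z$ is a piecewise $C^1$ path in $\mathcal B$ from $\gamma_0$ to $\gamma_1$.

During a move of size $n$, we have $|\dot\Gamma|\le C$ by (8). The sets $G_m$ consist of at most $16$ intervals, so $\hat z$ still satisfies (7) with a larger absolute constant. Each of the three terms of $\|\dot\Gamma\|_\Gamma$ is therefore at most $Cn$. Summing over the moves ends the proof. $\square$

The constant in the theorem does not depend on the curvature of either curve. This gives the uniformity in the next result.

**Corollary 2.10 (matching bounds).**

*(i) For all nonzero integers $j,k$,*
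$$5\sqrt{|j-k|}\le d(c_j,c_k)\le C\sqrt{|j-k|}.$$

*(ii) Let $\gamma_0^n,\gamma_1^n\in\mathcal B_1$ have relative angles $\phi_n$. Suppose that $\lambda_n\to\infty$ and that $D\phi_n/\lambda_n$ converges in total variation to a measure $\mu$, whose absolutely continuous part has density $f$. Then*
$$2\sqrt2\int\sqrt{|f|}\,ds\le\liminf_n\frac{d(\gamma_0^n,\gamma_1^n)}{\sqrt{\lambda_n}}\le\limsup_n\frac{d(\gamma_0^n,\gamma_1^n)}{\sqrt{\lambda_n}}\le C\int\sqrt{|f|}\,ds.$$

*Proof.* For (i), take $\phi=2\pi(k-j)s$ and note that $4\sqrt\pi-2>5$.

In (ii), the lower bound follows because $\phi_n'/\lambda_n\to f$ in $L^1$. For the upper bound, use the dyadic partition of generation $m$. The upper limit is then at most $C\int\sqrt{f_m}\,ds$, where $f_m=|\mu|(I)/|I|$ on each interval $I$ of the partition. As $m\to\infty$, we have $f_m\to|f|$ almost everywhere, and $\sqrt{f_m}$ is bounded in $L^2$. Hence $\int\sqrt{f_m}\to\int\sqrt{|f|}$. $\square$

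The singular part of $\mu$ does not appear in (ii), so concentrated curvature is cheap. We now exploit this.

### 2.6 The Distance Between Smooth Curves

**Theorem 2.11 (exponential shortcuts).** *There are simple smooth curves $\gamma_k\in\mathcal B_1$, $k\ge2$, of turning number one, with the following properties.*

*(i) $2\log k-C\le d(c_1,\gamma_k)\le C\log k$.*

*(ii) Every cusp-free path from $c_1$ to $\gamma_k$ has length at least $2\pi k$. In particular,*
$$d_\infty(c_1,\gamma_k)\ge e^{d(c_1,\gamma_k)/C}.$$

*(iii) Every path $\Gamma$ from $c_1$ to $\gamma_k$ of length at most $d(c_1,\gamma_k)+1$ satisfies $N(\Gamma)\ge k-C\log k$.*

*Conversely, every smooth $\gamma\in\mathcal B_1$ of turning number one satisfies $d_\infty(c_1,\gamma)\le Ce^{3d(c_1,\gamma)/2}$.*

*Proof.* Fix a smooth, positively oriented, convex closed curve that meets the closed unit disc exactly in the segment $[-1,1]$, traversed from left to right. Fix an even smooth function $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. Put $\lambda=2\pi(k+1)$, and apply to the curve the diffeomorphism
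$$\zeta\mapsto\zeta\exp\big(i\lambda\chi(\lambda^2|\zeta|)\big)$$
of the plane. The image is a smooth, simple, positively oriented curve. It differs from the original only along the double spiral
$$u\mapsto\lambda^{-2}ue^{i\lambda\chi(u)},\qquad|u|\le1.$$
This arc has length at most $C/k$. Its tangent angle is $\lambda\chi(u)+\arctan(\lambda u\chi'(u))$. The angle has variation at most $Ck$, and increases by $\lambda$ between $u=-1$ and $u=0$.

Rescale, translate and reparameterize to obtain $\gamma_k\in\mathcal B_1$, with the spiral corresponding to $[0,\delta]$ and $\delta\le C/k$. Let $\phi$ be a continuous relative angle of $c_1$ and $\gamma_k$. Its variation is at most $Ck$ on $[0,\delta)$ and at most $C$ on $[\delta,1)$. Theorem 2.9, applied with these two intervals, gives the upper bound in (i). The lower bound follows from (2), since $K(\gamma_k)\ge\lambda$.

The tangent angle of $c_1$ varies by $2\pi$, so $\sup\phi-\inf\phi\ge\lambda-2\pi=2\pi k$. By (3), every path from $c_1$ to $\gamma_k$ satisfies
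$$\ell(\Gamma)+2\pi N(\Gamma)\ge2\pi k.\tag{11}$$
This proves (ii) and (iii). The converse follows from (4) and (2). $\square$

**Remark 2.12 (geometric curves).** The proof of (11) applies unchanged to any reparameterization of $c_1$. The exponential gap therefore persists for the distance between simple curves up to reparameterization considered in [13].

**Remark 2.13 (cost of the turning number).** Replace the spiral by $k-1$ copies of a fixed smooth positive loop, each scaled by $k^{-2}$. The same use of Theorem 2.9 and (2) shows that, as $k\to\infty$, the set of smooth curves of turning number $k$ is at distance of order $\log k$ from $c_1$. The round representative $c_k$ is much farther away.

## 3. Distances in the Space of Sobolev Curves

We now consider $H^2$-immersions, with the Riemannian metric of [13]:
$$\|v\|_{H^2(\gamma)}^2=\int|v|^2|\gamma'|\,ds+\int\frac{|w'|^2}{|\gamma'|}\,ds,\qquad w=\frac{v'}{|\gamma'|}.$$
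We denote its distance by $d_{H^2}$. Cusps are no longer available, but stretching and folding remain efficient.

**Theorem 3.1 (fourth root law).** *All $H^2$-immersions $\gamma_0,\gamma_1$ satisfy*
$$\int\sqrt{|q_{\gamma_1}-q_{\gamma_0}|}\,ds\le\Big(\sqrt{\operatorname{len}(\gamma_0)}+d_{H^2}(\gamma_0,\gamma_1)\Big)^2.\tag{12}$$
*This is optimal among curves of bounded speed. There are smooth immersions $\gamma_0$ and $\gamma_k$, for $k=4^J$ with $J$ large, such that*
$$\tfrac12\le|\gamma_k'|\le2,\qquad|\gamma_k''|\le Ck,\qquad\int\sqrt{|q_{\gamma_k}-q_{\gamma_0}|}\,ds\ge\frac{\sqrt k}C,\qquad d_{H^2}(\gamma_0,\gamma_k)\le Ck^{1/4}.$$

*Proof.*

*Step 1: The lower bound.* Consider a path of length $\ell$. Set $M=\max_t|z|$ and $m=\int_0^1|w'|\,|z|^{-1/2}dt$. Integration by parts in arc length gives $\int|w|^2|z|\,ds\le\|\dot\Gamma\|_{H^2(\Gamma)}^2$. Since $|\partial_t\sqrt{|z|}|\le\frac12|w|\sqrt{|z|}$, Minkowski's inequality yields
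$$\|\sqrt M\|_{L^2}\le\sqrt{\operatorname{len}(\gamma_0)}+\ell,\qquad\|m\|_{L^2}\le\ell.$$
By Lemma 2.3, $|q_{\gamma_1}-q_{\gamma_0}|\le M^{3/2}m$. Hölder's inequality bounds the left-hand side of (12) by $(\int M)^{3/4}(\int m^2)^{1/4}$, and (12) follows.

*Step 2: Smooth folding.* Fix a smooth $\gamma_0\in\mathcal B_1$ of turning number zero. By the Whitney–Graustein theorem, there is a smooth regular homotopy $P(t,s)$ from $\gamma_0(s)$ to $\gamma_0(2s)$. For $0\le j<J$ and $t\in[j,j+1]$, put $\Gamma(t,s)=P(t-j,2^js)$ and $z=\Gamma'$. Then
$$C^{-1}2^j\le|z|\le C2^j,\qquad|\dot\Gamma|\le C,\qquad|\dot z|\le C2^j,\qquad|z'|+|\dot z'|\le C4^j.\tag{13}$$
In particular, $|w'|\le C2^j$. Define
$$\xi(t,s)=i2^{-J}+i\int_t^J\frac{\dot z}{z|z|}\,dt'.$$
Since $|z(J,s)|=2^J$, we have $\operatorname{Im}\xi=1/|z|$. By (13), $|\xi|+|\dot\xi|\le C2^{-j}$ and $|\xi'|\le CJ$.

A local square root $\psi$ of $z$ solves the real-linear equation $\dot\psi=\frac12w\bar\psi$. So does $\psi\xi$, because
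$$\psi\dot\xi=-\frac{iw\bar\psi}{|z|}=\tfrac12w\bar\psi(\bar\xi-\xi).$$
Hence, for any real function $a(s)$, the function $y=z(1+a\xi)^2$ satisfies $\dot y/|y|=w$.

*Step 3: Bending and unfolding.* Fix smooth real functions $\beta\not\equiv0$ and $\chi$ on $\mathbb S^1$, with disjoint supports and $\int\chi=1$. For $\lambda\in[0,1]$, set
$$a=\varepsilon\beta\sin(2\pi ks),\qquad y=z(1+\lambda a\xi)^2,\qquad\hat z=y-\chi\int y\,ds.$$
Then $\int\hat z\,ds=0$. The difference $\hat z-z$ and its derivatives in $t$ and $\lambda$ are $O(\varepsilon)$. Fix $\varepsilon>0$, independent of $J$, so small that $|\hat z-z|\le|z|/2$.

Follow the closed curves $\Gamma(t,0)+\int_0^s\hat z$ along the three segments
$$(t,\lambda):\quad(0,0)\to(J,0)\to(J,1)\to(0,1),$$
and call the endpoint $\gamma_k$. The velocity $\hat v$ of this path is uniformly bounded. Write $\hat w=\hat v'/|\hat z|$.

On the first and third segments, $\hat w=w$ outside the support of $\chi$, by Step 2. On that support $y=z$, so $\hat z$ obeys the bounds for $z$ in (13). Thus $|\hat w'|\le C2^j$, and the squared speed is at most $C2^j$.

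On the second segment, $\xi=i2^{-J}$. Therefore $|\partial_\lambda\hat z|\le C$ and $|\hat z'|+|\partial_\lambda\hat z'|\le C4^J$. This gives $|\hat w'|\le C2^J$, and the squared speed is at most $C2^J$.

The total length is at most $C\sum_{j\le J}2^{j/2}\le Ck^{1/4}$.

The bounds on $\gamma_k'$ and $\gamma_k''$ follow from the definition of $\hat z$. At $t=0$ we have $\operatorname{Im}\xi=1$. Hence, on the support of $\beta$,
$$q_{\gamma_k}=|y|\operatorname{Im}(y'/y)=2a'+O(J)=4\pi k\varepsilon\beta\cos(2\pi ks)+O(J).$$
This gives the remaining inequality for large $J$. $\square$

## 4. Conclusion

Admitting cusps changes the global geometry of the space of $BV^2$-curves. The space becomes connected, and the multiply covered circles form a bi-Lipschitz copy of $\mathbb Z\setminus\{0\}$ with the distance $\sqrt{|j-k|}$. Distances between smooth simple curves can drop exponentially. Consequently, no method restricted to cusp-free paths can compute the $BV^2$-distance in general, even up to a constant factor.

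The two bounds of Theorem 2.9 do not match for every pair of curves, and we do not have a single formula comparable to $d$ on all of $\mathcal B$. We also do not know whether $d(c_1,c_k)/\sqrt k$ converges, or which exponent replaces $1/4$ for Sobolev metrics of order three or more.
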